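# Confidential and Open Messages over MAC Wiretap Channels: The Limit of i.i.d. Layered Coding and the Inequalities It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wong and Caire gave an achievable region for the $K$-user discrete memoryless multiple access wiretap channel with confidential and open messages. It is a convex hull of polytopes whose inequalities have coefficients 0 and 1. We ask how far the region can be enlarged, and whether such inequalities can describe the result.

We give a two-layer region and show that it is exactly what i.i.d. codebooks attain, on ensemble average, under arbitrary user splitting, memoryless prefixing and optimal decoding. For a semi-deterministic class of channels it is the capacity region for every $K$. On this class it exceeds the earlier region by a factor of at most 2, and this constant is sharp.

We then determine, for every $K$, which inequalities the region needs. There are $(K!)^2\,2^{\pm O(K)}$ of them, the largest coefficient is $2^{\Theta(K)}$, and all are facets of the capacity region of one binary linear channel. Over a family of binary linear channels with unboundedly many users, the best description with integer coefficients bounded by $L$ has worst-case relative error $\Theta(1/\log L)$.

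## I. Introduction

In many uplinks only part of the traffic is confidential. Wyner [3] and Csiszár and Körner [4] showed that a noisy channel can hide a message from an eavesdropper (Eve) of unlimited computing power, if part of the rate to the legitimate receiver (Bob) is spent on randomization. Open, i.e., non-confidential, traffic can supply this randomization, so the two kinds of traffic should be coded together. We study this problem for discrete memoryless (DM) multiple access wiretap (MAC-WT) channels, and first recall the related work.

For two users, Ekrem and Ulukus [5] gave an outer bound when Eve is weak. Yassaee and Aref [6] and Wiese and Boche [7] gave inner bounds under strong secrecy. These works have no open messages.

For $K$ users with secret messages only, Chen, Koyluoglu and Vinck [8] eliminated the randomization rates in closed form, and Xie and Ulukus [9] found the secure degrees of freedom polytope of the Gaussian channel. Open messages were considered by Tekin and Yener [10], whose region was corrected in [11].

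Xu, Wong and Caire [1] then made two advances. They enlarged the region by allowing a user without a secret message to act as a conventional user, whose codeword Eve may decode. They also eliminated the 'garbage' rates for every $K$, leaving at most $3^K$ inequalities with coefficients 0 and 1 for each input distribution and each choice of conventional users. Their follow-up [2] proves the same region under strong secrecy and notes that converses are open in general. We know of no larger published region for this $K$-user model.

This paper determines how far these two advances can be taken. The contributions are as follows.

- We give a region $\mathscr R_2$ that contains the region $\mathscr R_1$ of [1], [2] and is achievable under strong secrecy. No splitting of the users into finitely many layers with i.i.d. codebooks and memoryless prefixing does better on ensemble average (Theorem 2).

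- We prove a converse over all codes for a semi-deterministic class, which we call tapped channels. There $\mathscr R_2$ is the capacity region. The region $\mathscr R_1$ is exact on this class when only one kind of message is sent, and loses a factor of up to 2 when both are (Theorem 3).

- We eliminate the auxiliary rates of $\mathscr R_2$ for every $K$ (Theorem 1). The remaining inequalities correspond to rigid configurations of $K$ intervals on a line. None can be dropped, and there are $(K!)^2\,2^{\pm O(K)}$ of them (Theorem 4).

- We show that large coefficients are needed even for approximation. Over networks of binary XOR links, coefficients bounded by $L$ give worst-case relative error $\Theta(1/\log L)$ (Theorem 5).

Several tools are borrowed. The two-layer code is that of [4], used at every transmitter. The ensemble converse follows the approach of Bandemer, El Gamal and Kim [12] to interference networks, and the Jensen step in the secrecy proof is from Hou and Kramer [13]. We also use Edmonds' greedy theorem [14] and the classical correspondence between zonotopes and hyperplane arrangements [15]. Coefficients other than 0 and 1 are familiar from deterministic interference channels [16], [17].

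*Notations:* A bar denotes the complement of a set, $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$, and $[x]^+=\max(x,0)$. For a real vector $x$, we write $x(\mathcal S)=\sum_{k\in\mathcal S}x_k$ and $\{x>\theta\}=\{k:x_k>\theta\}$. Operations on vectors are entrywise. Logarithms are binary, and we ignore the rounding of codebook sizes.

## II. DM MAC-WT Channel

### A. Channel Model

The channel $p(y,z|x_{\mathcal K})$ has finite alphabets, and $\mathcal K=\{1,\dots,K\}$. User $k$ has a secret message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$, of rates $R_k^{\rm s}$ and $R_k^{\rm o}$. All messages are independent and uniform. Each user encodes with private randomness, and Bob decodes all messages from $Y^n$.

A tuple $R=(R^{\rm s},R^{\rm o})\in\mathbb R_+^{2K}$ is achievable if some sequence of codes satisfies

$$P_{\rm e}\to0,\qquad \tfrac1n I(M^{\rm s}_{\mathcal K};Z^n)\to0. \tag{1}$$

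The capacity region $\mathscr C$ is the closure of the set of achievable tuples. Strong secrecy means that the factor $1/n$ is omitted. In [1] the leakage is conditioned on the open messages of a set of users chosen by the designer. This gives the same $\mathscr C$, since the conditioning cannot lower the leakage and the set may be empty.

The region $\mathscr R_1$ of [1, Theorem 2] is the closed convex hull of the tuples that satisfy, for some product input distribution and some $\mathcal K'\subseteq\mathcal K$, both $R_k^{\rm s}=0$ for $k\notin\mathcal K'$ and

$$R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S\setminus\mathcal S')+R^{\rm o}(\mathcal T)\le I(X_{\mathcal S\cup\mathcal T};Y|X_{\overline{\mathcal S\cup\mathcal T}})-I(X_{\mathcal S'};Z|X_{\overline{\mathcal K'}}) \tag{2}$$

for all $\mathcal S'\subseteq\mathcal S\subseteq\mathcal K'$ and $\mathcal T\subseteq\overline{\mathcal K'}$. The statement in [1] takes the positive part of the right side. By [1, Appendix C], this does not change the union over $\mathcal K'$.

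### B. Extension of [1, Theorem 1]

We use the greedy theorem [14] in the following form. Let $\varphi$ be a nondecreasing set function with $\varphi(\emptyset)=0$, and let $c\ge0$. If $\varphi$ is submodular, in which case we call it a *rank function*, then

$$\max\{c\cdot x:\ x\ge0,\ x(\mathcal A)\le\varphi(\mathcal A)\ \forall\mathcal A\}=\int_0^\infty\varphi(\{c>\theta\})\,d\theta. \tag{3}$$

If $\varphi$ is supermodular, the same integral is the minimum of $c\cdot x$ subject to $x(\mathcal A)\ge\varphi(\mathcal A)$ for all $\mathcal A$.

A *layered distribution* is a pmf $p=p(q)\prod_k p(u_k|q)p(v_k|q)p(x_k|u_k,v_k,q)$ on finite alphabets. The layer $U_k$ will be conceded to Eve, and the layer $V_k$ will carry the secret message. Put

$$f(\mathcal S,\mathcal T)=I(V_{\mathcal S},U_{\mathcal T};Y|V_{\overline{\mathcal S}},U_{\overline{\mathcal T}},Q),\qquad g(\mathcal S)=I(V_{\mathcal S};Z|U_{\mathcal K},Q). \tag{4}$$

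The layers are independent given $Q$. Hence $f$ is a rank function on the $2K$ layers, and $g$ is nondecreasing and supermodular.

Let $a_k$ and $b_k$ be the rates of $U_k$ and $V_k$, and let $t_k$ be the rate of randomization inside $V_k$. The code will need

$$\begin{gathered} b(\mathcal S)+a(\mathcal T)\le f(\mathcal S,\mathcal T),\qquad t(\mathcal S)\ge g(\mathcal S)\qquad\forall\,\mathcal S,\mathcal T\subseteq\mathcal K,\\ R^{\rm s}+t\le b,\qquad R^{\rm s}+R^{\rm o}\le a+b,\qquad a,b,t\ge0.\end{gathered} \tag{5}$$

A *weight* is a vector $w=(\lambda,\mu)\in\mathbb R^{2K}$ with $\lambda\ge\mu\ge0$. We always write $\nu=\lambda-\mu$, and define

$$\Phi_p(w)=\int_0^\infty\big[f(\{\lambda>\theta\},\{\mu>\theta\})-g(\{\nu>\theta\})\big]\,d\theta. \tag{6}$$

Picture user $k$ as the interval $[\mu_k,\lambda_k]$, of length $\nu_k$. Coincidences of endpoints, with each other or with 0, and coincidences of lengths are recorded by the linear forms

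$$\lambda_i,\quad\mu_i,\quad\lambda_i-\lambda_j,\quad\lambda_i-\mu_j,\quad\mu_i-\mu_j,\quad\nu_i-\nu_j\qquad(i,j\in\mathcal K). \tag{7}$$

A nonzero weight is *rigid* if the forms in (7) that vanish at it have rank $2K-1$. In words, its coincidences determine the intervals up to scale. We scale rigid weights to have coprime integer entries, and denote their number by $N_K$.

**Theorem 1.** *For a layered distribution $p$ and a tuple $R\ge0$, the following are equivalent.*

1. *System (5) has a solution.*
2. *Every weight $w$ satisfies*
$$\lambda\cdot R^{\rm s}+\mu\cdot R^{\rm o}\le\Phi_p(w). \tag{8}$$
3. *Every rigid weight satisfies (8).*

*Proof:* See Appendix A. □

Let $\mathscr R(p)$ be the polytope of these tuples. For example, when $K=2$ the intervals $[1,2]$ and $[0,1]$ form a rigid weight, which gives

$$2R_1^{\rm s}+R_1^{\rm o}+R_2^{\rm s}\le f(\{1,2\},\{1\})+f(\{1\},\emptyset)-g(\{1,2\}).$$

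**Remark 1.** Take $V_k=X_k$ for $k\in\mathcal K'$, take $U_k=X_k$ otherwise, and let all other auxiliary variables be constant. Integrating (2) over $\theta$, with

$$\mathcal S=\{\lambda>\theta\}\cap\mathcal K',\qquad\mathcal S'=\{\nu>\theta\}\cap\mathcal K',\qquad\mathcal T=\{\mu>\theta\}\setminus\mathcal K',$$

gives (8). So every polytope of [1] lies in some $\mathscr R(p)$. This also yields [1, Theorem 1], with garbage rates $b_k-R_k^{\rm s}-R_k^{\rm o}$ for $k\in\mathcal K'$.

## III. Improved Achievable Region and Its Optimality

### A. Motivation

In [1] each user is either protected or conventional. A user may need to be both at once, as the rate–equivocation region of [4] suggests. The following example measures the loss.

Let $K=1$, fix an integer $m\ge1$, and let $X=(D,U)$, where $D$ is one bit and $U$ has $2m$ bits. Eve sees $U$. Bob sees $D$, and sees $U$ through an erasure channel with erasure probability $1/2$. Sending the secret in $D$ and the open message in $U$ shows that $(1,m)\in\mathscr C$.

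Now use (2), even after an arbitrary prefix $V\to X$. With $c=I(V;U)$, we have $I(V;Y)\le1+c/2$. A protected user therefore has $R^{\rm s}\le1-c/2$ and $R^{\rm s}+R^{\rm o}\le1+c/2$. A conventional user has $R^{\rm s}=0$ and $R^{\rm o}\le m+1$. In both cases, and hence throughout $\mathscr R_1$,

$$(m+1)R^{\rm s}+R^{\rm o}\le m+1. \tag{9}$$

At the maximum secret rate, $\mathscr R_1$ allows no open rate, whereas the channel allows $m$.

### B. Improved Achievable Region

Let $\mathscr R_2$ be the closure of $\bigcup_p\mathscr R(p)$ over all layered distributions. Mixing distributions through $Q$ averages $\Phi_p$, so $\mathscr R_2$ is convex. By Remark 1, it contains $\mathscr R_1$.

One might try more layers, or let Bob leave some garbage undecoded. A *split-user ensemble* allows both.

- It has a finite set of layers $\mathcal J$, partitioned into $\mathcal J_1,\dots,\mathcal J_K$, and a pmf $p(q)\prod_jp(w_j|q)\prod_kp(x_k|w_{\mathcal J_k},q)$ on finite alphabets. These do not depend on $n$.
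- The sequence $Q^n$ is i.i.d. Layer $j$ has $2^{nr_j}$ codewords, drawn independently from $\prod_ip(w_{j,i}|Q_i)$. The collection $\mathsf C$ of $Q^n$ and all codebooks is public.
- User $k$ divides its messages into independent pieces, one of each kind per layer in $\mathcal J_k$. The index of layer $j$ consists of a secret piece of rate $\sigma_j$, an open piece, and uniform garbage of rate $\gamma_j$. Any of these rates may be zero.
- User $k$ passes its codewords through the memoryless prefix $p(x_k|w_{\mathcal J_k},q)$.

The ensemble *attains* its tuple of message rates if $\frac1nI(M^{\rm s}_{\mathcal K};Z^n|\mathsf C)\to0$ and the error probability of the optimal message decoder, averaged over $\mathsf C$, tends to zero.

**Theorem 2.** *For every DM MAC-WT channel:*

*(a) Every tuple in $\mathscr R_2$ is a limit of tuples achievable under strong secrecy.*

*(b) The closure of the set of tuples attained by split-user ensembles equals $\mathscr R_2$.*

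*Proof:* See Appendix B. □

Part (b) does not cover structured codes, or codebooks with memory. For the next class of channels, however, no code does better.

### C. Capacity Region of Tapped Channels

Call a channel *tapped* if there are functions $U_k=u_k(X_k)$ and $D_k=d_k(X_k)$ such that

- $U_{\mathcal K}$ is a function of $Z$, and $D_{\mathcal K}$ is a function of $Y$;
- $p(z|x_{\mathcal K})$ depends on $x_{\mathcal K}$ only through $(u_k(x_k),d_k(x_k))_{k\in\mathcal K}$.

With constant $D_k$, this covers an arbitrary noisy MAC to Bob when Eve reads a fixed function of each input. With constant $U_k$ and $D_k=X_k$, it covers an arbitrary noisy channel to Eve when Bob sees all inputs. The class is closed under parallel composition, and its members need not be degraded.

Each pmf $p(q)\prod_kp(x_k|q)$ defines a *canonical* layered distribution. Draw $U_k$ with the law of $u_k(X_k)$ given $Q$. Let $V_k$ be an independent random table with entries $V_k(u,q)\sim p(x_k|u,q)$, and set $X_k=V_k(U_k,Q)$. Then $U_k=u_k(X_k)$. For $\mathcal T\subseteq\mathcal S$, put

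$$h_k=H(D_k|Q),\quad \rho(\mathcal S)=H(D_{\mathcal S}|Z,Q),\quad f_0(\mathcal S,\mathcal T)=I(X_{\mathcal K};Y|D_{\mathcal K},X_{\overline{\mathcal S}},U_{\overline{\mathcal T}},Q).$$

Both $\rho$ and $f_0$ are nondecreasing in their arguments.

**Theorem 3.** *For every tapped channel, with any number of users:*

*(a) $\mathscr C=\mathscr R_2$, and canonical distributions suffice. For these,*

$$\Phi_p(w)=\mu\cdot h+\int_0^\infty\big[f_0(\{\lambda>\theta\},\{\mu>\theta\})+\rho(\{\nu>\theta\})\big]\,d\theta. \tag{10}$$

*(b) $\mathscr R_1$ and $\mathscr C$ have the same sections $R^{\rm o}=0$ and $R^{\rm s}=0$, and $\mathscr C\subseteq2\mathscr R_1$.*

*No constant smaller than 2 is valid in (b) for all tapped channels.*

*Proof:* See Appendix C. □

## IV. Lower Bounds on Describing the Region

Theorem 1 has far more inequalities than (2). We show that capacity regions themselves require them.

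An *XOR network* is a parallel composition of finitely many links of the following types. In each link, user $i$ supplies a bit $x$ and user $j$ supplies a bit $x'$. Different links use different input bits, and $i=j$ is allowed.

| Link | Bob sees | Eve sees | Term |
|---|---|---|---|
| $\mathrm A(i,j)$ | $x\oplus x'$ | nothing | $\max(\lambda_i,\lambda_j)$ |
| $\mathrm B(i,j)$ | $x\oplus x'$ | $x'$ | $\max(\lambda_i,\mu_j)$ |
| $\mathrm C(i,j)$ | $x\oplus x'$ | $(x,x')$ | $\max(\mu_i,\mu_j)$ |
| $\mathrm D(i,j)$ | $(x,x')$ | $x\oplus x'$ | $\max(\lambda_i+\mu_j,\lambda_j+\mu_i)$ |

Each term has the form $\max(w\cdot P,w\cdot P')$. We call the tuples $P,P'$ the *operating points* of the link.

**Lemma 1.** *For an XOR network, let $p$ be the canonical distribution with independent uniform input bits. Then $\mathscr C=\mathscr R(p)=\mathscr R_1$. For every weight $w$, $\max_{R\in\mathscr C}w\cdot R=\Phi_p(w)$, and this is the sum of the terms of the links.*

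*Proof:* See Appendix D. □

**Theorem 4.** *Consider the $K$-user XOR network with one link of each type for every $(i,j)\in\mathcal K^2$.*

*(a) The facets of $\mathscr C$ are exactly the $2K$ nonnegativity constraints and the $N_K$ inequalities (8) with rigid weights. In contrast, each of the sections $R^{\rm o}=0$ and $R^{\rm s}=0$ is described by nonnegativity and $2^K-1$ inequalities with coefficients 0 and 1.*

*(b) The number of rigid weights satisfies*

$$32^{-K}(K!)^2\le N_K\le41^K(K!)^2.$$

*The largest entry of any rigid weight lies between $2^{\lfloor K/2\rfloor}$ and $3^{K/2}$.*

*Proof:* See Appendix E. □

Thus the complexity comes from sending the two kinds of messages together. On one facet, with all other rates fixed, a marginal secret bit for one user costs another user $2^{\lfloor K/2\rfloor}$ secret bits, although every link is binary and involves at most two users.

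We next ask whether the inequalities with large coefficients remove only a negligible part of the region. For an integer $L\ge1$, an *$L$-polyhedron* is one defined by inequalities with integer coefficients in $[-L,L]$ and arbitrary real right sides. Let $H_L=\sum_{j=1}^L1/j$.

**Theorem 5.** *(a) For every tapped channel and every canonical $p$, there is an $L$-polyhedron $\mathscr P$ with*

$$(1-1/H_L)\,\mathscr P\subseteq\mathscr R(p)\subseteq\mathscr P.$$

*(b) Let $J=\lceil\log(2L)\rceil$. There is an XOR network with $2J+1$ users for which any $L$-polyhedron with $(1-\delta)\mathscr P\subseteq\mathscr C\subseteq\mathscr P$ has*

$$\delta\ge\frac1{5J+1}.$$

*Hence, over all XOR networks, the worst-case relative error of the best $L$-polyhedron is $\Theta(1/\log L)$ as $L\to\infty$.*

*Proof:* See Appendix F. □

In particular, inequalities with the left sides of (2) can err by $1/6$ with three users. A relative error $\delta$ on all XOR networks requires coefficients as large as $2^{\Omega(1/\delta)}$.

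**Remark 2.** These lower bounds concern explicit inequalities in the message rates. They do not apply to descriptions that retain auxiliary rates, such as (5), or a convex hull operation. Since $\mathscr R_1=\mathscr C$ on XOR networks, they also show that the convex hull in [1, Theorem 2] cannot be replaced by a single system with bounded coefficients.

## V. Conclusions

Two layers per user exhaust what split-user i.i.d. ensembles attain on DM MAC-WT channels. On tapped channels they achieve capacity, and the worst-case gain over the region of [1] is exactly a factor of 2. The auxiliary rates can still be eliminated for every $K$, but superexponentially many inequalities and exponentially large coefficients are unavoidable. We do not claim that $\mathscr R_2$ is the capacity region outside the tapped class.

## Appendix A: Proof of Theorem 1

Let $\mathscr Q$ be the set of real tuples, of any sign, for which (5) has a solution. It is a nonempty polyhedron. For any $(\lambda,\mu)\in\mathbb R^{2K}$,

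$$\lambda\cdot R^{\rm s}+\mu\cdot R^{\rm o}=\nu\cdot R^{\rm s}+\mu\cdot(R^{\rm s}+R^{\rm o}).$$

Within $\mathscr Q$, the entries of $R^{\rm s}$ and of $R^{\rm s}+R^{\rm o}$ can be lowered independently. So this function is bounded above only if $\nu,\mu\ge0$. In that case its maximum is

$$\max_{a,b}(\lambda\cdot b+\mu\cdot a)-\min_t\nu\cdot t=\Phi_p(w),$$

by the greedy theorem. A polyhedron is the intersection of its supporting half-spaces, so statements 1 and 2 are equivalent.

It remains to deduce 2 from 3. Fix a weight $w$. Let $\Gamma$ be the cone on which each form in (7) vanishes if it vanishes at $w$, and otherwise has weakly the same sign as at $w$. The forms include $\mu_i$ and $\nu_i$, so $\Gamma$ consists of weights and is pointed.

One ordering of the $2K$ endpoints and one ordering of the $K$ lengths are valid throughout $\Gamma$. Hence $\Phi_p$ is linear on $\Gamma$. Each extreme ray of $\Gamma$ has $2K-1$ independent tight constraints, and so is generated by a rigid weight. Since $w$ is a nonnegative combination of these generators, (8) holds for $w$. □

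## Appendix B: Proof of Theorem 2

### A. An Auxiliary Lemma

Consider a split-user ensemble. Let $\mathsf L$ be the tuple of all layer indices, and $W^n$ the selected codewords. For $O\in\{Y,Z\}$, define

$$\psi_O(r)=\min_{\mathcal A\subseteq\mathcal J}\big[r(\mathcal A)+I(W_{\overline{\mathcal A}};O|W_{\mathcal A},Q)\big].$$

The two parts of the next lemma adapt arguments of [12] and [13].

**Lemma 2.** *(a) $\frac1nI(\mathsf L;O^n|\mathsf C)\to\psi_O(r)$.*

*(b) Suppose that $\sigma(\mathcal E)=0$, and that $(r-\sigma)(\mathcal A)>I(W_{\mathcal A};Z|W_{\mathcal E},Q)$ for every nonempty $\mathcal A\subseteq\overline{\mathcal E}$. Then $I(M^{\rm s}_{\mathcal K};Z^n|\mathsf C)\to0$.*

*Proof:* The pmf $P_{\mathsf C}$ of $O^n$ given $\mathsf C$ is the average of the likelihoods over all index tuples. At most a fraction $2^{-nr(\mathcal A)}$ of these tuples agree with $\mathsf L$ exactly on $\mathcal A$. Their remaining codewords are independent of the transmission given $Q^n$. Therefore

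$$\mathbb E\big[P_{\mathsf C}(O^n)\,\big|\,\mathsf L,Q^n,W^n,O^n\big]\le\sum_{\mathcal A}2^{-nr(\mathcal A)}p(O^n|W^n_{\mathcal A},Q^n). \tag{11}$$

(a) Put $\imath_{\mathcal A}=\log[p(O^n|W^n,Q^n)/p(O^n|W_{\mathcal A}^n,Q^n)]$. By Jensen's inequality and (11),

$$I(\mathsf L;O^n|\mathsf C)\ge-\mathbb E\log\sum_{\mathcal A}2^{-nr(\mathcal A)-\imath_{\mathcal A}}\ge\mathbb E\min_{\mathcal A}[nr(\mathcal A)+\imath_{\mathcal A}]-|\mathcal J|.$$

Each $\imath_{\mathcal A}$ is a sum of $n$ bounded i.i.d. variables, so the right side is $n\psi_O(r)-o(n)$. Conversely, for every $\mathcal A$,

$$I(\mathsf L;O^n|\mathsf C)\le H(\mathsf L_{\mathcal A})+H(O^n|W^n_{\mathcal A},Q^n)-H(O^n|W^n,Q^n),$$

which equals $nr(\mathcal A)+nI(W_{\overline{\mathcal A}};O|W_{\mathcal A},Q)$.

(b) Apply (11) to the subcodebooks selected by $M^{\rm s}_{\mathcal K}$ and $\mathsf L_{\mathcal E}$. Only sets containing $\mathcal E$ contribute. Bounding the mutual information by the divergence from $p(\cdot|W^n_{\mathcal E},Q^n)$, and using Jensen's inequality, gives

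$$I(M^{\rm s}_{\mathcal K};Z^n|\mathsf C)\le I(M^{\rm s}_{\mathcal K};Z^n|\mathsf C,\mathsf L_{\mathcal E})\le\mathbb E\log\Big(1+\sum_{\emptyset\ne\mathcal A\subseteq\overline{\mathcal E}}2^{\jmath_{\mathcal A}-n(r-\sigma)(\mathcal A)}\Big),$$

where $\jmath_{\mathcal A}=\log[p(Z^n|W^n_{\mathcal A\cup\mathcal E},Q^n)/p(Z^n|W^n_{\mathcal E},Q^n)]$. By Hoeffding's inequality, the sum is exponentially small outside an event of exponentially small probability. On that event the logarithm is $O(n)$. □

### B. Achievability

Take a solution of (5) and $\eta>0$. Give layer $U_k$ the rate $[a_k-\eta]^+$ and layer $V_k$ the rate $[b_k-\eta]^+$. Place a secret message of rate $\sigma_k=[R_k^{\rm s}-(K+1)\eta]^+$ in $V_k$. The rest of the two indices has rate at least $R_k^{\rm o}-2\eta$, and carries the open message and any garbage.

Every nonempty set of layers with positive rates satisfies its constraint $f$ strictly. The random coding proof of the MAC theorem with coded time sharing [18, Ch. 4] then shows that Bob decodes all indices with vanishing average error probability.

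Let $t'_k=[b_k-\eta]^+-\sigma_k\ge0$. Then $t'_k\ge t_k-\eta$ always, and $t'_k\ge t_k+K\eta$ if $\sigma_k>0$. Hence $t'(\mathcal S)-g(\mathcal S)>0$ whenever $\sigma(\mathcal S)>0$.

Let $\mathcal S_0$ be an inclusion-maximal minimizer of $t'(\mathcal S)-g(\mathcal S)$. The minimum is at most 0, so $\sigma(\mathcal S_0)=0$. By maximality, every nonempty $\mathcal S$ disjoint from $\mathcal S_0$ satisfies

$$t'(\mathcal S)>g(\mathcal S\cup\mathcal S_0)-g(\mathcal S_0)=I(V_{\mathcal S};Z|V_{\mathcal S_0},U_{\mathcal K},Q).$$

Lemma 2(b) applies with $\mathcal E$ consisting of the layers $U_{\mathcal K}$ and $V_{\mathcal S_0}$. The ensemble average of error probability plus unnormalized leakage therefore vanishes, and so it vanishes along some sequence of codebooks. Letting $\eta\to0$ proves (a) and one inclusion in (b).

### C. Ensemble Converse

Suppose that an ensemble attains $R$. Given all messages, the subcodebooks form an ensemble with rates $\gamma$. Fano's inequality, the chain rule and Lemma 2(a) give

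$$\psi_Y(r)-\psi_Y(\gamma)=(r-\gamma)(\mathcal J).$$

Let $\mathcal B$ attain the minimum in $\psi_Y(\gamma)$. Evaluating $\psi_Y(r)$ at $\mathcal B$ gives $\psi_Y(r)\le\psi_Y(\gamma)+(r-\gamma)(\mathcal B)$. So the layers outside $\mathcal B$ carry no message, and $\mathcal B$ also attains $\psi_Y(r)$. Comparing it with $\mathcal B\setminus\mathcal A$ yields

$$r(\mathcal A)\le I(W_{\mathcal A};Y|W_{\mathcal B\setminus\mathcal A},Q)\qquad\forall\,\mathcal A\subseteq\mathcal B. \tag{12}$$

In the same way, secrecy gives $\psi_Z(r)=\psi_Z(r-\sigma)$. Let $\mathcal E$ attain $\psi_Z(r)$. Then $\psi_Z(r-\sigma)\le\psi_Z(r)-\sigma(\mathcal E)$. So $\sigma(\mathcal E)=0$, and $\mathcal E$ also attains $\psi_Z(r-\sigma)$. Comparing it with $\mathcal E\cup\mathcal A$ yields

$$(r-\sigma)(\mathcal A)\ge I(W_{\mathcal A};Z|W_{\mathcal E},Q)\qquad\forall\,\mathcal A\subseteq\overline{\mathcal E}. \tag{13}$$

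Define a layered distribution by

$$Q'=(Q,W_{\mathcal E\setminus\mathcal B}),\qquad U_k=W_{\mathcal J_k\cap\mathcal B\cap\mathcal E},\qquad V_k=W_{(\mathcal J_k\cap\mathcal B)\setminus\mathcal E},$$

absorbing the remaining layers into the prefixes. Let $a_k$ and $b_k$ be the total rates of the layers in $U_k$ and $V_k$, and put $t=b-R^{\rm s}$.

All messages lie in $\mathcal B$, and all secret messages lie in $\mathcal B\setminus\mathcal E$. This gives the second line of (5). Conditioning on the independent layers $W_{\mathcal E\setminus\mathcal B}$ cannot lower the right side of (12), which gives the constraints involving $f$. Finally, $(U_{\mathcal K},Q')$ is the same as $(W_{\mathcal E},Q)$, so (13) gives those involving $g$. Thus $R\in\mathscr R_2$. □

## Appendix C: Proof of Theorem 3

### A. Formula (10)

Let $p$ be canonical, and put $h'_k=H(D_k|U_k,Q)$. The users are independent given $Q$, and $Y$ determines $D_{\mathcal K}$. So for $\mathcal T\subseteq\mathcal S$,

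$$f(\mathcal S,\mathcal T)=I(X_{\mathcal K};Y|X_{\overline{\mathcal S}},U_{\overline{\mathcal T}},Q)=h(\mathcal T)+h'(\mathcal S\setminus\mathcal T)+f_0(\mathcal S,\mathcal T).$$

Given $(D_{\mathcal S},U_{\mathcal K},Q)$, the tables $V_{\mathcal S}$ are independent of $D_{\overline{\mathcal S}}$, and hence of $Z$. Since $Z$ determines $U_{\mathcal K}$,

$$g(\mathcal S)=I(D_{\mathcal S};Z|U_{\mathcal K},Q)=h'(\mathcal S)-\rho(\mathcal S).$$

In (6), the two terms involving $h'$ each integrate to $\nu\cdot h'$ and cancel. This proves (10).

### B. Converse

Write $M_k=(M_k^{\rm s},M_k^{\rm o})$. By (1), there is $\epsilon=\epsilon_n\to0$ with $H(M_{\mathcal K}|Y^n)\le n\epsilon$ and $I(M^{\rm s}_{\mathcal K};Z^n)\le n\epsilon$. Let $Q$ be a uniform time index, and let $p$ be the canonical distribution of the inputs at time $Q$. Define

$$n\alpha_k=H(M_k|D_k^n),\qquad n\beta_k=H(M_k|D_k^n,U_k^n).$$

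First, $H(M_k)\le H(D_k^n)+n\alpha_k$ gives

$$R_k^{\rm s}+R_k^{\rm o}\le h_k+\alpha_k. \tag{14}$$

Second, $Z^n$ determines $U^n_{\mathcal K}$, so $H(M^{\rm s}_{\mathcal S}|Z^n)\le H(D^n_{\mathcal S}|Z^n)+n\beta(\mathcal S)$. Hence

$$R^{\rm s}(\mathcal S)\le\rho(\mathcal S)+\beta(\mathcal S)+\epsilon. \tag{15}$$

Third, for $\mathcal T\subseteq\mathcal S$ put $G^n=(D^n_{\mathcal K},X^n_{\overline{\mathcal S}},U^n_{\overline{\mathcal T}})$. Independence of the users gives $H(M_{\mathcal S}|G^n)=n\alpha(\mathcal T)+n\beta(\mathcal S\setminus\mathcal T)$. This entropy is at most $I(X^n_{\mathcal K};Y^n|G^n)+n\epsilon$. Since the channel is memoryless,

$$\alpha(\mathcal T)+\beta(\mathcal S\setminus\mathcal T)\le\frac1n\sum_i\big[H(Y_i|G_i)-H(Y_i|X_{\mathcal K,i})\big]+\epsilon=f_0(\mathcal S,\mathcal T)+\epsilon. \tag{16}$$

Replace $\alpha$, $\beta$ and $R$ by $[\alpha-\epsilon]^+$, $[\beta-\epsilon]^+$ and $[R-(K+1)\epsilon]^+$. Then (14)–(16) hold with $\epsilon=0$, because each left side either vanishes or drops enough to cover the change on the right.

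Now fix a weight. Multiply (14) by $\mu_k$ and sum over $k$. Add the integral of (15) with $\mathcal S=\{\nu>\theta\}$, and the integral of (16) with $\mathcal S=\{\lambda>\theta\}$ and $\mathcal T=\{\mu>\theta\}$. The terms $\mu\cdot\alpha+\nu\cdot\beta$ cancel, and by (10) we obtain (8).

Thus $[R-(K+1)\epsilon]^+\in\mathscr R(p)$. Letting $n\to\infty$ and using Theorem 2 proves (a).

### C. Comparison with $\mathscr R_1$

Let $R\in\mathscr R(p)$ with $p$ canonical. The weights $(1_{\mathcal S},1_{\mathcal S})$ and $(1_{\mathcal S},0)$ give

$$\begin{aligned}(R^{\rm s}+R^{\rm o})(\mathcal S)&\le I(X_{\mathcal S};Y|X_{\overline{\mathcal S}},Q),\\ R^{\rm s}(\mathcal S)&\le I(X_{\mathcal S};Y|X_{\overline{\mathcal S}},U_{\mathcal K},Q)-I(X_{\mathcal S};Z|U_{\mathcal K},Q).\end{aligned}$$

The first right side is an average over $Q$ of rank functions. The second is an average over $(U_{\mathcal K},Q)$ of rank functions. Indeed, for a fixed value of $(U_{\mathcal K},Q)$ the inputs are independent, and Part A gives

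$$I(X_{\mathcal S};Y|X_{\overline{\mathcal S}})-I(X_{\mathcal S};Z)=I(X_{\mathcal S};Y|X_{\overline{\mathcal S}},D_{\mathcal K})+H(D_{\mathcal S}|Z).$$

Both summands are rank functions, as the inputs remain independent given $D_{\mathcal K}$.

By (3), the polytope of an average of rank functions is the Minkowski average of their polytopes. Hence $(0,R^{\rm s}+R^{\rm o})\in\mathscr R_1$, using $\mathcal K'=\emptyset$, and $(R^{\rm s},0)\in\mathscr R_1$, using $\mathcal K'=\mathcal K$. The midpoint of these two tuples dominates $R/2$, so $R/2\in\mathscr R_1$. Taking closures proves (b).

The channel of Section III-A is tapped. By (9), $\tau(1,m)\in\mathscr R_1$ requires $\tau\le(m+1)/(2m+1)$, which tends to $1/2$. So the constant 2 is sharp. □

## Appendix D: Proof of Lemma 1

An XOR network is tapped. The function $U_k$ consists of the bits of user $k$ that Eve sees directly, and $D_k$ consists of its bits in links of type D.

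Each of $h_k$, $f_0$ and $\rho$ is the entropy of a linear function of the inputs, given another linear function and $Q$. Independent uniform bits maximize all such entropies simultaneously. Theorem 3 therefore gives $\mathscr C=\mathscr R(p)$, and the entropies add over the links.

A link of type A, B or C adds 1 to $f_0(\mathcal S,\mathcal T)$ unless the conditioning reveals both of its bits. A bit of user $k$ remains hidden when $k\in\mathcal T$ if Eve sees it, and when $k\in\mathcal S$ otherwise. Integration gives the first three terms of the table. A link of type D contributes $\mu_i+\mu_j+\max(\nu_i,\nu_j)$ to (10), which is the fourth term.

Any sum of operating points, one per link, satisfies (8) for all weights. For each weight, one such sum gives equality. Hence $\max_{\mathscr C}w\cdot R=\Phi_p(w)$.

These sums also lie in $\mathscr R_1$. In each link of type A, B or C, freeze the bit that does not belong to the chosen operating point. Let all other bits be uniform, and take $\mathcal K'=\mathcal K$. On the right of (2), each unfrozen bit of user $k$ adds $1\{k\in\mathcal S\}$, and subtracts $1\{k\in\mathcal S'\}$ if Eve sees it. Each link $\mathrm D(i,j)$ subtracts $1\{i,j\in\mathcal S'\}$. So (2) holds link by link.

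Finally, both $\mathscr R_1$ and $\mathscr C$ are closed under discarding a rate and under moving a user's secret rate into its open rate. For any $c=(c^{\rm s},c^{\rm o})\in\mathbb R^{2K}$, put $\mu=[c^{\rm o}]^+$ and $\lambda=\max(c^{\rm s},\mu)$. These two operations show that, on either region,

$$\max c\cdot R=\max w\cdot R. \tag{17}$$

The two regions thus have the same support function, and so coincide. □

## Appendix E: Proof of Theorem 4

### A. Facets

Let $w$ be rigid. For each link, choose the operating point that maximizes $w\cdot P$, or the midpoint of the two in case of a tie. The sum $R^*$ lies in $\mathscr C$ and satisfies $w\cdot R^*=\Phi_p(w)$. Because of the links $\mathrm A(i,i)$ and $\mathrm C(i,i)$, all entries of $R^*$ are at least 1. In particular $\mathscr C$ contains the unit cube, so it is full-dimensional and the nonnegativity constraints are facets.

From $R^*$ we can move a short distance in any of the following ways without leaving the face defined by $w$:

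- along $P-P'$ for any tied link;
- by lowering $R_i^{\rm s}$ if $\lambda_i=0$;
- by lowering $R_i^{\rm o}$ if $\mu_i=0$.

For the four link types, $w\cdot(P-P')$ equals $\lambda_i-\lambda_j$, $\lambda_i-\mu_j$, $\mu_i-\mu_j$ and $\nu_i-\nu_j$, respectively. So these directions include, up to sign, the coefficient vector of every form in (7) that vanishes at $w$. They span dimension $2K-1$, and the face is a facet. Distinct rigid weights are not proportional, so they give distinct facets. By Theorem 1 there are no others.

For the sections, note from the table that $\Phi_p$ is nondecreasing in every entry. If $R^{\rm s}(\mathcal S)\le\Phi_p(1_{\mathcal S},0)$ for all $\mathcal S$, integration gives $\lambda\cdot R^{\rm s}\le\Phi_p(\lambda,0)\le\Phi_p(\lambda,\mu)$. Likewise, $R^{\rm o}(\mathcal S)\le\Phi_p(1_{\mathcal S},1_{\mathcal S})$ for all $\mathcal S$ gives $\mu\cdot R^{\rm o}\le\Phi_p(\mu,\mu)\le\Phi_p(\lambda,\mu)$. This proves (a).

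### B. Upper Bounds

For a rigid $w$, choose $2K-1$ independent forms in (7) that vanish at it. The endpoint forms are the edges of a forest on the $2K+1$ symbols $0,\lambda_k,\mu_k$, say with $m+1$ trees. The length forms are the edges of a forest on the $K$ symbols $\nu_k$, say with $\ell$ trees. Counting edges gives $m+\ell=K+1$, where $1\le\ell\le K$.

The two partitions into trees determine $w$. Therefore

$$N_K\le\sum_{\substack{m+\ell=K+1\\1\le\ell\le K}}\frac{(m+1)^{2K}}{m!}\,\frac{\ell^K}{\ell!}\le\frac{(K+1)^{3K}\,2^{K+1}}{(K+1)!}\le(2e^3)^K(K!)^2,$$

where we used $(K+1)^K\le e^KK!$. Note that $2e^3<41$.

Next, assign one unknown to each tree, except the tree containing 0. The equations $\lambda_k-\mu_k-\nu_k=0$ become $K$ equations in $K+1$ unknowns, each with at most three nonzero coefficients, all $\pm1$. Their solution set is a line, so their rank is $K$. The signed maximal minors form a nonzero integer solution, whose entries are at most $3^{K/2}$ in absolute value by Hadamard's inequality. The corresponding $(\lambda,\mu)$ is a nonzero integer multiple of $w$, which bounds the entries of $w$.

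### C. Lower Bounds

Start with the interval $[0,1]$ for user 1. After $k$ users, let $\mathcal X$ be the set of endpoints and $\mathcal L$ the set of lengths, with sizes $m$ and $\ell$. Add the next interval by one of two steps.

- *Endpoint step:* take $[x,x+y]$, where $x\in\mathcal X$, $y\in\mathcal L$ and $x+y\notin\mathcal X$.
- *Length step:* take $[x,x']$, where $x<x'$ lie in $\mathcal X$ and $x'-x\notin\mathcal L$.

In either case two coincidences fix the new interval in terms of the old ones, so rigidity is preserved. Each step increases exactly one of $m$ and $\ell$ by one, so $m+\ell=k+2$. Use a length step if $m\ge3\ell$, and an endpoint step otherwise. This maintains $\ell\le m$.

In an endpoint step, the $i$th largest $x\in\mathcal X$ has $x+y\in\mathcal X$ for at most $i-1$ lengths $y$. Since $\ell>(k+2)/4$, the number of choices is at least

$$\ell(\ell+1)/2\ge(k+2)^2/32.$$

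In a length step, each old length is the difference of at most $m-1$ pairs. Since $m\ge3(k+2)/4$, the number of choices is at least

$$(m-1)(m/2-\ell)\ge m^2/12\ge(k+2)^2/32.$$

Different sequences of choices give different integer weights with $\lambda_1=1$. Hence

$$N_K\ge\prod_{k=1}^{K-1}\frac{(k+2)^2}{32}\ge32^{-K}(K!)^2.$$

The sequence $[0,1],[1,2],[0,2],[2,4],[0,4],\dots$ alternates the two steps. Its first $K$ intervals thus form a rigid weight, whose largest entry is $2^{\lfloor K/2\rfloor}$. □

## Appendix F: Proof of Theorem 5

### A. Upper Bound

Let $\mathscr P$ be the set of $R\ge0$ that satisfy (8) for all integer weights with entries at most $L$. Clearly $\mathscr R(p)\subseteq\mathscr P$. Fix $R\in\mathscr P$ and an arbitrary weight $w$. We quantize $w$ at every scale and integrate.

For $s>0$ and $x\ge0$, put $n_s(x)=\min(\lfloor x/s\rfloor,L)$. This counts the $j\in\{1,\dots,L\}$ with $js\le x$, so

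$$\int_0^\infty n_s(x)\,ds=H_Lx.$$

Define

$$\mu^{(s)}=n_s(\mu),\qquad\lambda^{(s)}=\min\big(n_s(\lambda),\,n_s(\mu)+n_s(\nu)\big).$$

Then $w^{(s)}=(\lambda^{(s)},\mu^{(s)})$ is an integer weight with entries at most $L$, and $\nu^{(s)}\le n_s(\nu)$.

We have $n_s(\lambda_k)\le n_s(\mu_k)+n_s(\nu_k)+1$, and $n_s(\lambda_k)=0$ for $s>\lambda_k$. So $\lambda_k^{(s)}\ge n_s(\lambda_k)-1\{s\le\lambda_k\}$, and

$$\int_0^\infty w^{(s)}\cdot R\,ds\ge(H_L-1)\,w\cdot R. \tag{18}$$

On the other side, put

$$F(\theta)=h(\{\mu\ge\theta\})+f_0(\{\lambda\ge\theta\},\{\mu\ge\theta\})+\rho(\{\nu\ge\theta\}).$$

By (10), $\int_0^\infty F(\theta)\,d\theta=\Phi_p(w)$. Also $\{\lambda^{(s)}\ge j\}\subseteq\{\lambda\ge js\}$, and likewise for $\mu$ and $\nu$. Monotonicity of $h$, $f_0$ and $\rho$ gives $\Phi_p(w^{(s)})\le\sum_{j=1}^LF(js)$. Hence

$$\int_0^\infty\Phi_p(w^{(s)})\,ds\le H_L\,\Phi_p(w). \tag{19}$$

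Since $w^{(s)}\cdot R\le\Phi_p(w^{(s)})$ for every $s$, (18) and (19) give $(1-1/H_L)\,w\cdot R\le\Phi_p(w)$. This proves (a).

### B. Lower Bound

Label the users $0,1,\dots,J$ and $0',1',\dots,(J-1)'$. For each $0\le j<J$, take $2^{J-j}$ copies of each of the links

$$\mathrm A(j',j+1),\qquad\mathrm B(j,j'),\qquad\mathrm D(j,j').$$

Let $R^0$ be the sum, over all links, of the midpoints of their operating points. In $R^0$, user $j<J$ has open rate $2^{J-j-1}$. Let $R^1$ be $R^0$ with these open rates set to zero. Lemma 1 and the identity $\max(x,y)=\frac12(x+y)+\frac12|x-y|$ give

$$\Phi_p(w)-w\cdot R^1=\sum_{j<J}2^{J-j-1}\Big(|\lambda_{j+1}-\lambda_{j'}|+|\mu_{j'}-\lambda_j|+|\nu_{j'}-\nu_j|+\mu_j\Big). \tag{20}$$

Observe that

$$(\lambda_{j+1}-\lambda_{j'})+(\mu_{j'}-\lambda_j)+(\nu_{j'}-\nu_j)-\mu_j=\lambda_{j+1}-2\lambda_j.$$

The triangle inequality and telescoping then give

$$\Phi_p(w)-w\cdot R^1\ge|\lambda_J-2^J\lambda_0|.$$

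Suppose that $w$ is an integer weight with entries at most $L$. Either $\lambda_0=0$, or $2^J\lambda_0\ge2L\ge2\lambda_J$. In both cases the right side is at least $\lambda_J$. Let $\hat R$ be $R^1$ with the secret rate of user $J$ raised by 1. Then $w\cdot\hat R\le\Phi_p(w)$ for all such $w$.

For an arbitrary integer vector $c$ with entries in $[-L,L]$, the weight $w$ in (17) is of this kind, and $c\le w$. Hence

$$c\cdot\hat R\le w\cdot\hat R\le\Phi_p(w)=\max_{R\in\mathscr C}c\cdot R.$$

So $\hat R$ lies in every $L$-polyhedron that contains $\mathscr C$.

Finally, let $w^*$ assign the interval $[0,2^j]$ to user $j$ and $[2^j,2^{j+1}]$ to user $j'$. All terms on the right of (20) vanish, so

$$w^*\cdot R^1=\Phi_p(w^*)=\sum_{j<J}2^{J-j}\big(2^{j+1}+2^j+2^{j+1}\big)=5J\,2^J,$$

whereas $w^*\cdot\hat R=(5J+1)2^J$. Thus $(1-\delta)\hat R\in\mathscr C$ forces $\delta\ge1/(5J+1)$, which proves (b). The last claim of the theorem follows from (a), (b) and Lemma 1. □
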